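# On the Possible Rates of Convergence of the Pshenichnyi Method on Composite Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pshenichnyi linearization method is studied on minimax problems in which finitely many strongly convex functions with Lipschitz gradients are composed with different linear maps. Strict complementary slackness is not assumed. It is shown that an Armijo step size rule permits only a discrete list of rates. From every starting point, the error in the function value either decreases at least linearly or has one of the exact orders $i^{-2}, i^{-4/3}, i^{-8/7},\dots$. The slowest rate on a given problem is determined by first-order data, and the matrices which guarantee linear convergence under this rule are characterized. With an exact line search, the same worst-case bounds hold and are attained, but the list is no longer exhaustive: every order $i^{-e}$, $e>2$, occurs on some problem.

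## 1. Introduction

This paper deals with the composite minimax problem,

$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{1\le j\le p}g^j(A_jx),\tag{1}$$

where the $g^j$ are smooth and strongly convex and the $A_j$ are arbitrary matrices. We write $\hat\psi$ for the minimum value.

Wiest and Polak (Ref. 1) proved that the Pshenichnyi method (Ref. 2), with an exact line search, converges linearly on (1) under strict complementary slackness. They observed that this assumption is not needed if the $A_j$ all have the same null space. We ask what the method does when neither condition holds. Which rates can a sequence of iterates actually have, and which matrices exclude the slow ones?

The existing general theory gives upper bounds. Quadratic growth implies linear convergence of linearization methods (Ref. 3). For convex problems, growth of order $q>2$ gives the estimate $O(i^{-q/(q-2)})$ for a large class of descent methods (Ref. 4). Error bounds with exponent $1/2^d$ are due to Wang and Pang for convex quadratic inequalities (Ref. 5) and to Sturm for matrix inequalities (Ref. 6). Ref. 7 treats more general convex systems. Such results do not determine the rate of a particular sequence, which may converge faster than the bound.

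Exact orders are known in other settings, including a case study of proximal and projection methods (Ref. 8) and certain instances of alternating projections (Ref. 9). The closest precedent is the work of Kurdyka, Mostowski and Parusiński (Ref. 10). They show that a gradient trajectory of an analytic function has a characteristic exponent, taken from a finite set of rational numbers which depends on the function. Their argument relies on analyticity.

In Section 4, we show that every sequence constructed with an Armijo rule terminates, converges linearly, or satisfies

$$\psi(x_i)-\hat\psi\asymp i^{-2^s/(2^s-2)}\quad\text{for an integer } s,\quad 2\le s\le d.\tag{2}$$

Here $\asymp$ means that the ratio of the two sides eventually lies between positive constants. The integer $d\le\min\{n,p\}$, which we call the depth, is defined in Section 3 from the gradients at a solution and the null spaces of the $A_j$. If $d\ge2$, the case $s=d$ occurs on an open set of starting points. The $g^j$ need only be strongly convex with Lipschitz gradients. Even so, rates such as $i^{-3}$, $i^{-3/2}$ and $i^{-2}\log i$ are impossible.

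Section 5 treats the exact line search. The worst-case rate for each depth is unchanged, but a continuum of other rates appears. In Section 6, we find all families of matrices for which the Armijo version converges linearly whatever the functions $g^j$ may be.

## 2. The Pshenichnyi Algorithm

It costs nothing to allow linear terms, so we take $\psi=\max_j f^j$ with

$$f^j(x)\triangleq g^j(A_jx)+\langle b_j,x\rangle.\tag{3}$$

This includes every finite maximum of convex quadratic functions. Let $G$ be the set of minimizers, and define $\Delta(x)\triangleq\psi(x)-\hat\psi$ and $\rho(x)\triangleq\operatorname{dist}(x,G)$. Along a sequence $\{x_i\}$, we write $\Delta_i$ and $\rho_i$.

**Hypothesis 2.1:** (i) Each $g^j$ is strongly convex and has a Lipschitz gradient. (ii) $G$ is nonempty. ∎

This hypothesis is in force throughout. Part (ii) is automatic if all $b_j=0$. By (i), there exist $0<l\le L$ such that

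$$\tfrac l2\|A_ju\|^2\le f^j(x+u)-f^j(x)-\langle\nabla f^j(x),u\rangle\le\tfrac L2\|A_ju\|^2.\tag{4}$$

**Algorithm 2.1:** (Refs. 1, 2)

*Data:* $x_0\in\mathbb R^n$; $\gamma>0$; $\alpha,\beta\in(0,1)$; $i=0$.

*Step 1:* For $x=x_i$, find the minimizer $h(x)$ in

$$\theta(x)\triangleq\min_h\max_j\Big\{f^j(x)+\langle\nabla f^j(x),h\rangle+\tfrac\gamma2\|h\|^2\Big\}-\psi(x).\tag{5}$$

*Step 2 (Armijo rule):* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ for which

$$\psi(x_i+\lambda h(x_i))-\psi(x_i)\le\alpha\lambda\theta(x_i).\tag{6}$$

*Step 3:* Put $x_{i+1}=x_i+\lambda_ih(x_i)$, increase $i$ by one, and return to Step 1. ∎

The exact line search replaces Step 2 by the following.

*Step 2′:* Let $\lambda_i$ minimize $\psi(x_i+\lambda h(x_i))$ over $\lambda\in\mathbb R$.

A sequence which reaches $G$ stays at that point, and we say that it *terminates*. We say that it *converges linearly* if $\Delta_{i+1}\le\sigma\Delta_i$ for some $\sigma<1$ and all $i$. The next two lemmas are standard estimates (compare Refs. 1 and 4).

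**Lemma 2.1:** There exist $\kappa,K_0>0$, independent of $x_0$, with the following properties.

(a) Under either step size rule, if $\Delta_i>0$, then

$$\Delta_i-\Delta_{i+1}\ge\tfrac\kappa2\min\{\Delta_i,\ \Delta_i^2/(\gamma\rho_i^2)\}.\tag{7}$$

(b) Under the Armijo rule, for all $k>i$,

$$\|x_k-x_i\|^2\le K_0(k-i)\Delta_i,\tag{8}$$

$$\|x_k-x_i\|\le2\|x_i-y\|+(K_0\Delta_i)^{1/2}\quad\text{whenever }\Delta(y)\le\Delta_{k-1}.\tag{9}$$

**Proof:** Choose $M\ge\gamma$ with $M\ge L\|A_j\|^2$ for all $j$. By (4), $\psi(x+\lambda h(x))\le\psi(x)+\lambda\theta(x)$ for $0\le\lambda\le\gamma/M$. Hence both rules give

$$\Delta_i-\Delta_{i+1}\ge\kappa|\theta(x_i)|,\qquad\kappa\triangleq\alpha\beta\gamma/M.\tag{10}$$

The objective in (5) is $\gamma$-strongly convex, and each $f^j$ lies above its linearization. Therefore, for every $y$,

$$\psi(x)+\theta(x)+\tfrac\gamma2\|x+h(x)-y\|^2\le\psi(y)+\tfrac\gamma2\|x-y\|^2.\tag{11}$$

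(a) Taking $y$ on the segment from $x$ to the nearest point of $G$ gives $\theta(x)\le-t\Delta(x)+\frac\gamma2t^2\rho(x)^2$ for $t\in[0,1]$. Set $t=\min\{1,\Delta(x)/(\gamma\rho(x)^2)\}$ and use (10).

(b) Let $K_0=2/(\gamma\kappa)$. Since $\lambda_i\le1$, (10) and (11) with $y=x$ give $\|x_{i+1}-x_i\|^2\le K_0(\Delta_i-\Delta_{i+1})$. The Schwarz inequality yields (8). If $\Delta(y)\le\Delta_m$, then (10), (11) and the convexity of the squared norm give

$$\|x_{m+1}-y\|^2\le\|x_m-y\|^2+K_0(\Delta_m-\Delta_{m+1}).$$

Summing over $i\le m<k$ and using the triangle inequality yields (9). ∎

**Lemma 2.2:** Suppose that a nonterminating sequence, constructed with either rule, satisfies $\rho_i=O(\Delta_i^{1/q})$. If $q=2$, it converges linearly. If $q>2$, then $\Delta_i=O(i^{-q/(q-2)})$.

**Proof:** Let $e=1-2/q$. By (7) and $\Delta_i\le\Delta_0$, we have $\Delta_i-\Delta_{i+1}\ge\kappa'\Delta_i^{1+e}$ for some $\kappa'>0$. This settles the case $e=0$. If $e>0$, the convexity of $t^{-e}$ gives $\Delta_{i+1}^{-e}-\Delta_i^{-e}\ge e\kappa'$. ∎

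## 3. The Depth of a Composite Minimax Problem

Let $\hat J$ be the set of indices $j$ such that $f^j=\hat\psi$ throughout $G$. By averaging finitely many minimizers, we obtain $x^\circ\in G$ with $f^j(x^\circ)<\hat\psi$ for all $j\notin\hat J$. For $j\in\hat J$, the strict convexity of $g^j$ forces $A_j\hat x$ to be the same for all $\hat x\in G$. Hence $a_j\triangleq\nabla f^j(\hat x)$ does not depend on $\hat x\in G$.

We define polyhedral cones and index sets by

$$\begin{aligned}C_1&\triangleq\{u\mid\langle a_j,u\rangle\le0\ \ \forall j\in\hat J\},\\ J_s&\triangleq\{j\in\hat J\mid\langle a_j,u\rangle=0\ \ \forall u\in C_s\},\\ C_{s+1}&\triangleq\{u\in C_s\mid A_ju=0\ \ \forall j\in J_s\}.\end{aligned}\tag{12}$$

This is a form of facial reduction (Ref. 11). The cones decrease, the index sets increase, and the recursion is stationary once two consecutive cones agree. The *depth* $d$ is the least positive integer such that $C_{d+2}=C_{d+1}$. Each strict decrease lowers the dimension of the cone and requires a new index, so $d\le\min\{n,p\}$.

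Every multiplier vector $\mu$ is supported in $\hat J$, because $\sum_j\mu^jf^j(x^\circ)\ge\hat\psi$. Under strict complementary slackness, some combination of all the $a_j$ with positive coefficients therefore vanishes. In that case $J_1=\hat J$ and $d=1$.

Part (a) of the next lemma is an error bound of the Wang–Pang type. Part (b) is the estimate which will exclude intermediate rates.

**Lemma 3.1:** For every bounded set $S$, there exists $K>0$ such that the following hold for all $x\in S$.

(a) $\rho(x)\le K\Delta(x)^{1/2^d}$.

(b) If $2\le s\le d$ and $q=2^s$, there exists a point $y$ such that

$$\|y-x\|\le K\big(\Delta(x)^{2/q}+\rho(x)^2\big),\qquad\Delta(y)\le K\rho(x)^q.\tag{13}$$

**Proof:** This is given in the Appendix. ∎

**Lemma 3.2:** If $d\ge2$, there exist $K>0$ and points $x\notin G$, arbitrarily near $x^\circ$, such that $\Delta(x)\le K\rho(x)^{2^d}$.

**Proof:** This is given in the Appendix. ∎

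## 4. Rates of Convergence Using an Armijo Step-Size Rule

Suppose that $\rho_i$ is a large multiple of $\Delta_i^{2/q}$. Then (13) provides a point of low value whose distance from $x_i$ is small compared with $\rho_i$. By (9), the iterates cannot leave its vicinity before their values are equally low. We show that this situation, once entered, reproduces itself.

**Lemma 4.1:** Let $S$ be bounded, let $R>0$, and let $q=2^s$ with $2\le s\le d$. There exist $K_1,\varepsilon>0$ with the following property. Suppose that a sequence constructed with the Armijo rule lies in $S$, satisfies $\rho_i\le R\Delta_i^{1/q}$ for all $i$, and satisfies

$$0<\Delta_i\le\varepsilon,\qquad\rho_i\ge K_1\Delta_i^{2/q}\tag{14}$$

for at least one index. Then the sequence does not terminate, and $\Delta_i=O(\rho_i^q)$.

**Proof:** By (13) and $\rho_i^2\le R^2\Delta_i^{2/q}$, there exist points $y_i$ and a constant $K$, independent of the sequence, such that

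$$\|y_i-x_i\|\le K\Delta_i^{2/q},\qquad\Delta(y_i)\le K\rho_i^q.$$

Set $K_1=4K+2K_0^{1/2}$ and $\varepsilon=\min\{1,(2K_1)^{-q}K^{-1}\}$.

Let $i$ satisfy (14), and let $i^+$ be the first index $k>i$ with $\Delta_k\le K\rho_i^q$. It exists because $\Delta_k\to0$ by Lemma 2.2. If $i<k\le i^+$, then either $k=i+1$ or $\Delta_{k-1}>\Delta(y_i)$. We apply (8) in the first case and (9) in the second. Since $q\ge4$ and $\Delta_i\le1$,

$$\|x_k-x_i\|\le2K\Delta_i^{2/q}+(K_0\Delta_i)^{1/2}\le\tfrac12K_1\Delta_i^{2/q}\le\tfrac12\rho_i.$$

Consequently,

$$\rho_k\ge\tfrac12\rho_i\quad(i\le k\le i^+),\qquad0<\Delta_{i^+}\le2^qK\rho_{i^+}^q.\tag{15}$$

By the last inequality and the choice of $\varepsilon$, the index $i^+$ also satisfies (14). We thus obtain an infinite sequence of indices $i_0,\ i_1=i_0^+,\ i_2=i_1^+,\dots$, all satisfying (14). For $m\ge1$ and $i_m\le k\le i_{m+1}$, (15) gives

$$\Delta_k\le\Delta_{i_m}\le2^qK\rho_{i_m}^q\le4^qK\rho_k^q.\qquad∎$$

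**Theorem 4.1:** Suppose that Hypothesis 2.1 holds and that Algorithm 2.1 uses the Armijo rule, with any $\gamma>0$ and $\alpha,\beta\in(0,1)$.

(a) Every sequence converges to a point $\hat x\in G$. If it does not terminate, then exactly one of the following holds:

(i) the sequence converges linearly, and $\|x_i-\hat x\|=O(\Delta_i^{1/2})$;

(ii) there is an integer $s$, $2\le s\le d$, such that, with $q=2^s$,

$$\psi(x_i)-\hat\psi\asymp i^{-q/(q-2)},\qquad\|x_i-\hat x\|\asymp i^{-1/(q-2)}.\tag{16}$$

(b) If $d\ge2$, then (ii) holds with $s=d$ for all $x_0$ in a nonempty open set.

**Proof:** (a) Taking $y$ in (9) to be the point of $G$ nearest to $x_i$ gives $\|x_k-x_i\|\le2\rho_i+(K_0\Delta_i)^{1/2}$ for all $k>i$. Thus the sequence is bounded. Lemmas 3.1(a) and 2.2 imply that $\Delta_i\to0$ and $\rho_i\to0$. Hence the sequence is Cauchy, its limit $\hat x$ lies in $G$, and

$$\rho_i\le\|x_i-\hat x\|\le2\rho_i+(K_0\Delta_i)^{1/2}.\tag{17}$$

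Suppose that the sequence does not terminate. Let $s$ be the least positive integer such that $\rho_i=O(\Delta_i^{1/2^s})$. By Lemma 3.1(a), $s\le d$. If $s=1$, then (i) follows from Lemma 2.2 and (17).

Let $s\ge2$ and $q=2^s$. By the minimality of $s$, the ratio $\rho_i/\Delta_i^{2/q}$ is unbounded, so (14) holds at some index. Lemma 4.1 gives $\Delta_i\asymp\rho_i^q$, and then (17) gives $\|x_i-\hat x\|\asymp\rho_i$. The upper bounds in (16) follow from Lemma 2.2.

For the lower bounds, (8) gives $|\rho_{i+1}-\rho_i|=O(\rho_i^{q/2})$, so $\rho_{i+1}/\rho_i\to1$. Given a large $k$, let $i$ be the last index before $k$ with $\rho_i\ge2\rho_k$. This index tends to infinity with $k$, and $\rho_{i+1}<2\rho_k$. Hence $\rho_i\le3\rho_k$ for large $k$. By (8),

$$\rho_k^2\le\|x_k-x_i\|^2\le K_0k\Delta_i=O(k\rho_k^q).$$

Thus $\rho_k$ is at least a positive multiple of $k^{-1/(q-2)}$, and (16) follows.

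(b) By the first estimate in (a), all sequences starting in the open unit ball about $x^\circ$ lie in one bounded set $S$. Apply Lemma 4.1 with $q=2^d$ and with $R$ supplied by Lemma 3.1(a). The points of this ball which satisfy (14) with strict inequalities form an open set. It is nonempty by Lemma 3.2. A sequence starting there does not terminate and satisfies $\Delta_i=O(\rho_i^{2^d})$, which forces $s=d$ in (a). ∎

The proof uses only (10) and $0\le\lambda_i\le1$. It therefore applies also when $\lambda_i$ is found by minimization over $[0,1]$.

## 5. Rates of Convergence Using an Exact Line Search

**Theorem 5.1:** Suppose that Hypothesis 2.1 holds, that all $b_j=0$, and that Step 2′ is used. A nonterminating sequence converges linearly if $d=1$. If $d\ge2$, it satisfies $\Delta_i=O(i^{-2^d/(2^d-2)})$.

**Proof:** As noted in Ref. 1, the sequence is bounded. Indeed, it lies in $x_0+\sum_j\operatorname{Range}(A_j^T)$, and each $A_jx_i$ is bounded because $g^j(A_jx_i)\le\psi(x_0)$. Apply Lemmas 3.1(a) and 2.2. ∎

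The steps $\lambda_i$ may now be unbounded, so the lower bounds of Section 4 do not apply. We study two examples directly. In both we take $\gamma=1/2$. Examples for any other $\gamma$ are obtained by scaling the functions. We parametrize the search line as $x+tu$, where $u\triangleq h(x)/2$. By the optimality conditions for (5), $u$ is characterized as the negative of a convex combination of the gradients of those functions whose linearizations are maximal at $h=2u$.

The first example adapts the familiar chain of quadratic inequalities (Refs. 5, 6). For $p\ge2$ and $x=(y_1,\dots,y_p)$, let

$$f^j(x)=\tfrac12\sum_{k\le j}y_k^2-\sum_{k<j}y_k,\qquad j=1,\dots,p.\tag{18}$$

Here $A_j$ selects the first $j$ coordinates, and each $g^j$ has the identity as its Hessian. One finds successively that $G=\{0\}$, $\hat\psi=0$, $J_s=\{1,\dots,s\}$ for $s\le p$, and $d=p$.

**Theorem 5.2:** Apply Algorithm 2.1, with Step 2′ and $\gamma=1/2$, to (18), and let $q=2^p$. For all $x_0$ in a nonempty open set,

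$$\psi(x_i)=(2+o(1))\,[q(q-2)\,i]^{-q/(q-2)}.\tag{19}$$

**Proof:** Put $\tau=y_p>0$ and $\omega=q(\tau/2)^{q-1}$. For $2\le j\le p$, put

$$c_j=f^j-f^{j-1}=\tfrac12y_j^2-y_{j-1},\qquad z_j=c_j/\omega^2.$$

Then $(\tau,z)$ are coordinates on the half-space $\tau>0$. The estimates below hold as $\tau\to0$, uniformly for bounded $z$ and $t$. Descending induction gives $y_j=(2+o(1))(\tau/2)^{2^{p-j}}$, and hence $y_1\cdots y_p=(1+o(1))\omega$.

The optimality equations for (5), with all linearizations equal, are

$$u_j=\nu_{j+1}-\nu_jy_j\quad(1\le j\le p),\qquad u_{j-1}=y_ju_j+\tfrac12c_j\quad(2\le j\le p).\tag{20}$$

Here $\nu_1=1$, $\nu_{p+1}=0$, and the weight of $f^j$ is $\nu_j-\nu_{j+1}$. The system has a unique solution because the $\nabla c_j$ are linearly independent.

Let $w_j=y_{j+1}\cdots y_p$, with $w_p=1$. The first group of equations gives $\langle u,w\rangle=-y_1\cdots y_p$, and the second gives $u=u_pw+O(\omega^2)$. Since $\|w\|\to1$ and $\omega=o(w_j)$, we obtain

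$$u_j=-(1+o(1))\,\omega w_j.$$

The first group now gives $\nu_{j+1}=(1+o(1))y_1\cdots y_j$ for $j<p$. All the weights are therefore positive, and (20) does define the search direction.

Along the search line,

$$f^1(x+tu)-f^1(x)=-(t+o(1))\omega^2,\qquad c_j(x+tu)=(1-\tfrac t2)c_j+\tfrac12t^2u_j^2.$$

Writing $Z_j=z_2+\dots+z_j$ and $Z_1=0$, we obtain

$$\frac{\psi(x+tu)-f^1(x)}{\omega^2}=-t+\max\Big\{\max_{j<p}(1-\tfrac t2)Z_j,\ (1-\tfrac t2)Z_p+\tfrac12t^2\Big\}+o(1).$$

Let $z^*=(0,\dots,0,2)$. Near $(z,t)=(z^*,2)$, the last entry is the only maximal one. By convexity, the exact step for $z$ near $z^*$ is $t(z)+o(1)$, where $t(z)=1+Z_p/2$. The next iterate thus has coordinates $\tau-(t(z)+o(1))\omega$ and $T(z)+o(1)$, where

$$T(z)=\big(1-\tfrac12t(z)\big)z+\big(0,\dots,0,\tfrac12t(z)^2\big).$$

We have $T(z^*)=z^*$. The last row of $T'(z^*)$ has all entries equal to $1/2$, and the other rows vanish. Hence $\|T(z)-z^*\|_1\le\frac34\|z-z^*\|_1$ in a small $\ell_1$-ball about $z^*$. For small $\tau_0$, the open set on which $z$ lies in this ball and $0<\tau<\tau_0$ is invariant. On it, $\tau_i\to0$ and $z_i\to z^*$.

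It follows that $\tau_{i+1}=\tau_i-(2+o(1))q(\tau_i/2)^{q-1}$, so that $(\tau_i/2)^{2-q}=(1+o(1))q(q-2)i$. Since $\psi=(2+o(1))(\tau/2)^q$, this proves (19). ∎

For $p=2$, the error is asymptotic to $1/(32i^2)$. Thus strict complementary slackness cannot simply be removed from Theorem 5.1 of Ref. 1.

Problem (18) also exhibits every value $2\le s\le p$ allowed by Theorem 4.1. Take an Armijo sequence for the first $s$ functions in $\mathbb R^s$ which satisfies (16) with $q=2^s$. By (25) below, $|y_s|/\|x_i\|\to1$, and by (10) and (11), $\|h(x_i)\|=O(\Delta_i^{1/2})=o(|y_s|)$. After discarding finitely many terms and reflecting $y_s$ if necessary, we have $y_s>\|h(x_i)\|$. Now append zero coordinates. On this subspace $f^j=f^s-y_s$ for $j>s$, so the added functions affect neither the direction nor the step size.

The second example shows that Theorem 4.1(a) is false for Step 2′. Fix $r\in(2,3)$ and $\eta=3/40$. Let $\chi$ be a convex $C^2$ function with bounded second derivative such that $\chi(v)=\frac14v^2+|v|^r$ near zero. For $x=(y,\tau,v)$, let

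$$f^1=\tfrac12(y^2+v^2),\qquad f^2=f^1+c,\qquad c\triangleq\tfrac\eta2\tau^2+\chi(v)-y.\tag{21}$$

This problem has the form (1), with $A_1x=(y,v)$ and $A_2=I$. It has $G=\{0\}$, $\hat\psi=0$ and $d=2$. For $\tau,v>0$, put

$$\omega=\tfrac12\eta^2\tau^3,\qquad\xi=(1-3^{-r})v^r/\omega^2,$$

and let $\Omega$ be the set on which $c=0$, $v>0$, $0<\tau\le\tau_0$ and $1.59\le\xi\le1.61$.

The next lemma describes a cycle of three steps. Two short steps almost annihilate $v$ and leave $f^2$ above $f^1$. This gap permits a long step, which restores $v$.

**Lemma 5.1:** Let $\tau_0$ be small and $\gamma=1/2$. Three iterations with Step 2′ carry a point $(y,\tau,V)\in\Omega$ to a point $(y',\tau',V')$ at which $c=0$. The map is continuous, and, uniformly as $\tau\to0$,

$$V'/V=\tfrac{10}9\big(\tfrac52-\xi\big)+o(1),\qquad\tau-\tau'=\big(\tfrac{10}9+o(1)\big)V^2/\omega.\tag{22}$$

**Proof:** This is given in the Appendix. ∎

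**Theorem 5.3:** For every real $e>2$, there is a problem (1) of depth two, with $n=3$, $p=2$ and $C^2$ functions satisfying Hypothesis 2.1, on which Algorithm 2.1 with Step 2′ and $\gamma=1/2$ constructs, from some starting point, a sequence with $\psi(x_i)-\hat\psi\asymp i^{-e}$.

**Proof:** Use (21) with $r=3e/(e+1)$. On $\Omega$, we have $V^2/\omega\asymp\tau^{12/r-3}=o(\tau)$. By (22), $0<\tau'<\tau$, and the new value of $\xi$ is

$$\xi'=\xi\big[\tfrac{10}9(\tfrac52-\xi)\big]^r+o(1).$$

For small $\tau_0$, we have $\xi'>1.61$ when $\xi=1.59$, and $\xi'<1.59$ when $\xi=1.61$. Hence the image of any path in $\Omega$ joining these two sides contains a subpath in $\Omega$ joining them. Starting from one such path, we obtain nested compact parameter intervals. A point of their intersection gives a sequence with $x_{3m}\in\Omega$ for all $m$.

By (22), $\tau^{4-12/r}$ increases in each cycle by an amount lying between two positive constants. Since $\psi\asymp\tau^4$ on $\Omega$, we have $\psi(x_{3m})\asymp m^{-r/(3-r)}=m^{-e}$. The values $\psi(x_i)$ are monotone, so the estimate extends to all indices. ∎

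## 6. Matrices Which Guarantee Linear Convergence

We return to problem (1). Let $R_j\triangleq\operatorname{Range}(A_j^T)$, and let $W_j$ be the sum of those subspaces $R_k$ which differ from $R_j$.

**Theorem 6.1:** For given matrices $A_1,\dots,A_p$, the following are equivalent.

(a) For all $g^j$ satisfying Hypothesis 2.1(i), every sequence constructed for (1) with the Armijo rule terminates or converges linearly.

(b) For all such $g^j$, problem (1) has depth one.

(c) $R_j\cap W_j=\{0\}$ whenever $\operatorname{rank}A_j\ge2$.

If these conditions hold, every sequence constructed with Step 2′ also terminates or converges linearly.

Condition (c) covers equal null spaces, and also arbitrary families of rank-one matrices. It fails, for instance, whenever $\{0\}\ne R_1\subsetneq R_2$.

**Proof:** Theorem 4.1 shows that (a) and (b) are equivalent, and Theorem 5.1 gives the last assertion.

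Assume (c). We must show that $A_j$ vanishes on $C_2$ for each $j\in J_2$. Note that $a_j\in R_j$. If $\dim R_j\le1$, then either $a_j=0$ and $j\in J_1$, or $a_j$ spans $R_j$. The claim holds in both cases. It also holds if $R_j=R_k$ for some $k\in J_1$.

In the remaining case, $\dim R_j\ge2$ and $R_k\subset W_j$ for all $k\in J_1$, with $j\notin J_1$. Choose $z\in C_1$ with $\langle a_j,z\rangle<0$. By (c), there exists $u$ with $u\perp W_j$ and $u-z\perp R_j$. Each $\langle a_k,u\rangle$ equals either $0$ or $\langle a_k,z\rangle$, and $A_ku=0$ for $k\in J_1$. Thus $u\in C_2$ and $\langle a_j,u\rangle<0$, contradicting $j\in J_2$. This proves (b).

Now assume that (c) fails. Then there is a relation

$$\sum_{k\in T}v_k=0,\qquad0\ne v_k\in R_k,\tag{23}$$

in which the subspaces are distinct and at least one has dimension greater than one. Choose it with $m=|T|$ minimal.

Every proper subfamily of these subspaces is independent. Indeed, by minimality, a relation within a proper subfamily could involve only lines. Subtracting a multiple of it from (23) would remove a line and retain the larger subspaces, again contradicting minimality.

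We can renumber so that $T=\{1,\dots,m\}$ and

$$R_2\not\subset E\triangleq R_1+\operatorname{span}\{v_2,\dots,v_m\}.$$

If $m=2$, then $E=R_1$, and this is possible because the two subspaces differ. If $m\ge3$, let $\dim R_2\ge2$. By (23), $v_3$ can be omitted from the definition of $E$. Independence of the subspaces other than $R_3$ then gives $R_2\cap E=\operatorname{span}\{v_2\}$.

Define $f^1(x)=\frac12\|A_1x\|^2$ and

$$f^k(x)=\tfrac12\|A_kx\|^2+\langle v_k,x\rangle\quad(2\le k\le m),\qquad f^k(x)=\tfrac12\|A_kx\|^2-1\quad(k>m).$$

These functions have the form required in (1), because $v_k\in R_k$. We have $\hat\psi=0$ and $0\in G$. By (23), $A_1u=0$ implies $\sum_{k=2}^m\langle v_k,u\rangle=0$. Hence $\sum_{k=2}^mf^k\ge0$ on $G$, and $\hat J=T$.

Since $v_2,\dots,v_m$ are independent, $J_1=\{1\}$. The same implication from (23) gives $C_2=E^\perp$, so $J_2=T$. Finally, $C_3=(\sum_{k\in T}R_k)^\perp\ne C_2$. Thus $d=2$, and (b) fails. ∎

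## 7. Conclusion

We have determined all orders of convergence which the Pshenichnyi method with an Armijo rule can have on composite minimax problems satisfying Hypothesis 2.1. The condition for linear convergence from every starting point is that the depth equal one. Strict complementary slackness and equality of the null spaces are two ways of ensuring this. Unlike Ref. 1, we give no explicit convergence ratio in the linear case.

For the exact line search, we have found the worst-case order at each depth and shown that a continuum of faster orders occurs. We have not shown that this version has a sublinearly convergent sequence on every problem of depth at least two. Accordingly, the necessity of condition (c) in Theorem 6.1 is asserted only for the Armijo rule.

## 8. Appendix

**Proof of Lemma 3.1:** Below, $K$ denotes constants which do not depend on $x\in S$. By (4), for all $\hat x\in G$ and $j\in\hat J$,

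$$\langle a_j,u\rangle+\tfrac l2\|A_ju\|^2\le f^j(\hat x+u)-\hat\psi\le\langle a_j,u\rangle+\tfrac L2\|A_ju\|^2.\tag{24}$$

By the definition of $J_m$, we can fix $z_m\in C_m$ with $\langle a_j,z_m\rangle\le-1$ for all $j\in\hat J\setminus J_m$. We establish four facts.

*(i) Distance to the cones.* For $x\in S$, $\hat x\in G$ and $1\le s\le d+1$,

$$\operatorname{dist}(x-\hat x,C_s)\le K\Delta(x)^{1/2^{s-1}}.\tag{25}$$

We use Hoffman's theorem (Ref. 12): the distance to the solution set of a fixed, consistent, finite system of linear equations and inequalities is at most a constant times the largest violation.

Let $u=x-\hat x$. By (24), $\langle a_j,u\rangle\le\Delta(x)$ for $j\in\hat J$, which gives the case $s=1$. For $j\in J_s$, the vector $a_j$ is orthogonal to $C_s$, so

$$\tfrac l2\|A_ju\|^2\le\Delta(x)+\|a_j\|\operatorname{dist}(u,C_s).$$

Since $C_{s+1}=\{u\in C_1\mid A_ju=0\ \forall j\in J_s\}$ and $\Delta$ is bounded on $S$, Hoffman's theorem completes the induction.

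*(ii) A curved correction.* Let $2\le s\le d$, and let $u$ range over a bounded subset of $C_s$. There exists $w$ such that, for all $\hat x\in G$ and $j\in\hat J$,

$$\|w\|\le K\|u\|^2,\qquad f^j(\hat x+u+w)-\hat\psi\le K\|u\|^{2^s}.\tag{26}$$

Let $D=s\max_j\|A_j\|\cdot\max\{1,\|z_1\|,\dots,\|z_{s-1}\|\}$ and $B=1+LD^2/2$. If $\|u\|>1/B$, take $w=0$ and enlarge $K$. Otherwise, set

$$t_s=\|u\|,\qquad t_{m-1}=Bt_m^2,\qquad w=\sum_{m<s}t_mz_m.$$

Then $t_1\le\dots\le t_s$, and the bound on $w$ holds.

Given $j\in\hat J$, let $m$ be the least index below $s$ with $j\in J_m$, or $m=s$ if there is none. If $m<s$, then $A_j$ annihilates $u$ and every $z_k$ with $k>m$. In all cases, $\|A_j(u+w)\|\le Dt_m$. Also, $u$ and all the $z_k$ lie in $C_1$.

If $m\ge2$, then $\langle a_j,u+w\rangle\le-t_{m-1}$, and (24) gives $f^j(\hat x+u+w)-\hat\psi\le-t_{m-1}+Bt_m^2=0$. If $m=1$, then (24) gives the bound $Bt_1^2=B^{-1}(B\|u\|)^{2^s}$. This proves (26).

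*(iii) The functions outside $\hat J$.* Let $y'$ range over a bounded set, and suppose that $f^j(y')\le\hat\psi+\delta$ for all $j\in\hat J$, where $\delta\ge0$. Then, for $x\in S$, there exists $y$ with

$$\Delta(y)\le\delta,\qquad\|y-x\|\le K(\Delta(x)+\|y'-x\|).\tag{27}$$

Choose $\sigma>0$ such that $f^j(x^\circ)\le\hat\psi-\sigma$ for $j\notin\hat J$. For these indices, local Lipschitz continuity gives $f^j(y')-\hat\psi\le e\triangleq\Delta(x)+K\|y'-x\|$. By convexity, $y=y'+\frac e{e+\sigma}(x^\circ-y')$ satisfies (27).

*(iv) The last cone.* We claim that

$$C_{d+1}=N\triangleq\{u\mid A_ju=0,\ \langle a_j,u\rangle=0\ \ \forall j\in\hat J\}.\tag{28}$$

For $j\in J_{d+1}$, both $A_j$ and $\langle a_j,\cdot\rangle$ vanish on $C_{d+1}=C_{d+2}$. Hence $f^j(x^\circ+tz_{d+1})=\hat\psi$ for these $j$. For small $t>0$, every other function is less than $\hat\psi$ at this point. The point therefore lies in $G$, and $J_{d+1}=\hat J$. This gives $C_{d+1}\subset N$, and the reverse inclusion follows from (12).

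Now let $\hat x$ be the point of $G$ nearest to $x$. For (a), let $u$ be the projection of $x-\hat x$ onto $N$. Apply (27) with $y'=\hat x+u$ and $\delta=0$, and use (25) with $s=d+1$.

For (b), let $u$ be the projection of $x-\hat x$ onto the cone $C_s$, so that $\|u\|\le\rho(x)$. Take $w$ from (26), apply (27) with $y'=\hat x+u+w$ and $\delta=K\rho(x)^{2^s}$, and use (25). ∎

**Proof of Lemma 3.2:** For $j\in\hat J$, both $A_jx$ and $f^j(x)$ are constant on $G$. Hence $G\subset x^\circ+N$ by (24). Since $d\ge2$, (28) provides a vector $u\in C_d\setminus N$. Let $w(t)$ be the correction (26) for $tu$, and put $x(t)=x^\circ+tu+w(t)$. For small $t>0$, the functions outside $\hat J$ remain below $\hat\psi$. Therefore $\Delta(x(t))=O(t^{2^d})$, whereas $\rho(x(t))\ge t\operatorname{dist}(u,N)-O(t^2)$. ∎

**Proof of Lemma 5.1:** The symbols $\tau,V,\omega,\xi$ refer to the starting point. Since $V\asymp\tau^{6/r}$ and $2<r<3$,

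$$\omega=o(V),\qquad V=o(\tau^2),\qquad\tau^2V^2=o(\omega^2),\qquad V^r\asymp\omega^2.\tag{29}$$

*The search direction.* Consider any point $(y,\bar\tau,v)$ with $\bar\tau=(1+o(1))\tau$, $|v|\le V$ and $0\le c\le V^2$. At such a point, $y=(\frac\eta2+o(1))\tau^2$. The optimality equations, with weight $\nu$ on $f^2$ and equal linearizations, are

$$u_y=\nu-y,\quad u_\tau=-\nu\eta\bar\tau,\quad u_v=-v-\nu\chi'(v),\quad u_y=\tfrac c2+\eta\bar\tau u_\tau+\chi'(v)u_v.$$

They give $\nu(1+\eta^2\bar\tau^2+\chi'(v)^2)=y+\frac c2-v\chi'(v)$. Thus $\nu=(\frac\eta2+o(1))\tau^2$ lies in $(0,1)$, and these equations do define the search direction. By (29),

$$u_\tau=-(1+o(1))\omega,\qquad u_v=-(1+O(\tau^2))v,\qquad u_y=-(1+o(1))\eta\tau\omega.$$

Let a dot denote differentiation along the search line. For $t=o(\tau^{-2})$,

$$\dot f^1(t)=-(1+o(1))\omega^2+(v+tu_v)u_v,\tag{30}$$

and, for all $t$,

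$$c(t)=(1-\tfrac t2)c+\tfrac\eta2t^2u_\tau^2+\chi(v+tu_v)-\chi(v)-t\chi'(v)u_v.\tag{31}$$

For bounded $t$, replacing $u_v$ by $-v$ changes $\dot f^1$, $c$ and $\dot c$ by $O(\tau^2V^2)=o(\omega^2)$. Hence, for bounded $t$ and $v>0$,

$$c(t)=(1-\tfrac t2)c+\tfrac14t^2v^2+\tfrac\eta2t^2\omega^2+(|1-t|^r-1+rt)v^r+o(\omega^2),\tag{32}$$

$$\dot f^2(t)=(\tfrac32t-1)v^2-\tfrac c2-(1-\eta t)\omega^2+r\big(1-(1-t)|1-t|^{r-2}\big)v^r+o(\omega^2).\tag{33}$$

A zero of $\dot f^2$ at which $c(t)>0$ is the exact step.

*First step.* Here $v=V$ and $c=0$. By (33), $\dot f^2$ vanishes at $t=\frac23+\delta$, where $\delta=o(1)$ and

$$\tfrac32\delta V^2=(1-\tfrac23\eta)\omega^2-r(1-3^{1-r})V^r+o(\omega^2).$$

The new values $v_1>0$ and $c_1$ satisfy

$$v_1^2=(\tfrac19-\tfrac23\delta)V^2+o(\omega^2),$$

$$c_1=(\tfrac19+\tfrac13\delta)V^2+\tfrac29\eta\omega^2+(3^{-r}-1+\tfrac23r)V^r+o(\omega^2).$$

In particular, $c_1>0$, so this is the exact step. Eliminating $\delta$ gives

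$$v_1^2-c_1=-(\tfrac23-\tfrac29\eta)\omega^2+(1-3^{-r}-2r3^{-r})V^r+o(\omega^2).\tag{34}$$

*Second step.* By (33), (34) and $\eta=3/40$,

$$\dot f^2(1)=\tfrac12(v_1^2-c_1)-(1-\eta)\omega^2+r3^{-r}V^r+o(\omega^2)=\tfrac12\big(\xi-\tfrac52+o(1)\big)\omega^2.$$

Thus $\dot f^2$ vanishes at $t=1+o(1)$, where $\frac32(1-t)v_1^2=\dot f^2(1)+o(\omega^2)$. Since $v_1=(\frac13+o(1))V$, the new values are

$$v_2=\big(\xi-\tfrac52+o(1)\big)\omega^2/V,\qquad c_2=\big(\tfrac1{12}+o(1)\big)V^2.\tag{35}$$

Again $c_2>0$, so this is the exact step.

*Third step.* Now $u_v=o(\omega)$. Since $\chi''$ is bounded, (31) gives, uniformly in $t$,

$$c(t)=(1-\tfrac t2)c_2+(\tfrac\eta2+o(1))t^2\omega^2,\qquad\dot c(t)=-\tfrac12c_2+(\eta+o(1))t\omega^2.$$

The larger zero of $c(t)$ is

$$t_3=(1+o(1))\frac{c_2}{\eta\omega^2}=\big(\tfrac{10}9+o(1)\big)\frac{V^2}{\omega^2}.$$

By (29), $t_3\to\infty$ and $t_3=o(\tau^{-2})$. By (30), (35) and $0.89\le\frac52-\xi\le0.91$,

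$$\dot f^1(t_3)=\Big(-1+\tfrac{10}9\big(\tfrac52-\xi\big)^2+o(1)\Big)\omega^2<0.$$

On the other hand, $\dot c(t_3)=(\frac12+o(1))c_2$ and $\omega^2=o(c_2)$, so $\dot f^2(t_3)>0$. Since $f^1=f^2$ at $t_3$, this is the exact step.

It gives $c=0$ and $V'=-(1+o(1))t_3v_2$. The three steps together decrease $\tau$ by $(1+o(1))t_3\omega$. This proves (22).

Finally, $h(\cdot)$ is continuous. In each step $u_y\ne0$, so $\psi$ is strongly convex along the search line. Its minimizer therefore depends continuously on the starting point. ∎
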